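# The AIC Criterion and Means of the Kullback–Leibler Divergences: Sharp Bias and Optimal Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Seghouane and Amari showed that the Akaike information criterion (AIC) estimates ranking functions built from the arithmetic, geometric, and harmonic means of the two Kullback–Leibler divergences. For a candidate containing the true model, they bounded the bias by $o(1)$ for the first mean and by $O(n^{-1/2})$ for the others. We sharpen this result and extend it to underfitted candidates. The data are independent draws from a regular family with fixed dimension and compact parameter set, and the candidate is a $k$-dimensional subfamily. For a correct candidate and every smooth mean, the bias of AIC is $O(1/n)$, and we determine how the leading coefficient depends on the mean. We then construct a criterion with bias $O(n^{-1}(\ln n)^{-(k+4)/2})$, locally uniformly over correct and underfitted cases in which the best approximation is unique, interior, and nondegenerate. For the geometric and harmonic means and a proper subfamily, this uniform rate is optimal near a correct parameter among criteria with polynomially bounded second moment. Optimality is proved under a skewness condition that holds in Gaussian regression with bounded random design. For the arithmetic mean, in contrast, every power of $1/n$ is attainable.**

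***Index Terms*—Akaike information criterion (AIC), geometric and harmonic means, Kullback–Leibler divergence, minimax bias, model selection.**

## I. Introduction

Choosing among statistical models requires a measure of the disparity between a fitted model and the generating one, together with an estimate of that measure. The Akaike information criterion (AIC) [1] uses one of the two directed Kullback–Leibler divergences. Since the two directions respond differently to errors of fit, several authors have combined them. Their sum underlies the Kullback information criterion [2] and its corrections for linear models [3], [4]. Their harmonic mean was proposed, up to a factor, in [5].

Seghouane and Amari [6] formed ranking functions from the arithmetic, geometric, and harmonic means. They showed that AIC estimates all three, with bias $o(1)$, $O(n^{-1/2})$, and $O(n^{-1/2})$, respectively. Their derivation requires the candidate to contain the true model, although sensitivity to underfitting is a main reason for symmetrizing. They left corrections for the geometric and harmonic means to future work.

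More is known for the directed divergence. Exact corrections for normal regression appear in [7] and [8]. Misspecified candidates are treated in [9] and [10], and recently in [11]. Second-order expansions are available for the likelihood ratio [12], for information criteria [13], and for the $\alpha$-divergence risk of maximum likelihood [14]. For a correct candidate, [12] and [14] together cover linear combinations of the two directed divergences. These expansions use smoothness of the loss. The geometric and harmonic means are in general not infinitely differentiable where the two densities coincide, and this turns out to limit every bias correction.

In this paper, we work in a regular family with fixed dimension and compact parameter set that contains the truth. We first replace the error terms of [6] by an expansion of order $1/n$, valid for all smooth means. We then allow underfitted candidates whose best approximation to the truth is unique, interior, and nondegenerate. Our main result, Proposition 4, concerns the smallest worst-case bias of a criterion with polynomially bounded second moment. For the geometric and harmonic means, under a condition on the skewness tensor at a correct parameter, this bias has exact order
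$$\frac{1}{n(\ln n)^{(k+4)/2}},$$
where $k$ is the dimension of the candidate. No such barrier exists for the arithmetic mean.

Several tools come from earlier work. The stochastic expansions are of the classical kind in [15]. Removing bias by inverting Gaussian smoothing goes back to Kolmogorov [16], and a frequency-truncated version is studied in [17]. Logarithmic gains for nonsmooth functionals, and lower bounds obtained from nearly indistinguishable mixtures, appear in [18] and [19]. Iterated corrections and the role of moduli of smoothness are analyzed in [20], and general bias–variance lower bounds in [21].

Section II treats correct candidates and Section III underfitted ones. Section IV gives the optimal correction, Section V applies the results to regression, and Section VI concludes. The proofs are in the appendices.

## II. AIC Criterion and General Means

Let $y_1,\dots,y_n$ be independent with positive density $p(y|\theta)$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^K$ with nonempty interior. Write $\ell(y,\eta)=\ln p(y|\eta)$ and $\ell_n(\eta)=\sum_i\ell(y_i,\eta)$. The following regularity conditions are assumed throughout, except in Proposition 5.

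**(A1)** The function $\ell(y,\cdot)$ is smooth, meaning $C^\infty$, near $\Theta$. For all integers $j,r\ge0$,
$$\sup_{\theta\in\Theta}E_\theta\sup_{\eta\in\Theta}|\partial^j\ell(y,\eta)|^r<\infty .$$

**(A2)** Distinct parameters give distinct distributions, and the Fisher information $G(\theta)$ is positive definite on $\Theta$.

Some restriction like compactness is needed. In the unrestricted Bernoulli model, Akaike's expected ranking function is infinite for every $n$.

For $1\le k\le K$, the candidate is $\Theta_k=\Theta\cap(\mathbb R^k\times\{0\})$, which is assumed to meet the interior of $\Theta$. Let $\hat\theta_k$ be a measurable maximizer of $\ell_n$ on $\Theta_k$, and put $\tilde\theta=\hat\theta_K$. Then
$$\mathrm{AIC}=-2\ell_n(\hat\theta_k)+2k. \tag{1}$$

A *smooth mean* is a smooth function $m$ on $(0,\infty)^2$ that is homogeneous of degree one and has $m(1,1)=1$. We set $m(0,0)=0$ and define $a$ and $c$ by
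$$g(u)=m(1+u,1-u)=1+au+cu^2+O(u^3). \tag{2}$$
Symmetric means have $a=0$. The arithmetic, geometric, and harmonic means have $c=0$, $-1/2$, and $-1$. More generally, the $\alpha$-mean of [6] has $c=-(1+\alpha)/4$. Akaike's choice $m(x,y)=x$ has $a=1$ and $c=0$.

Let $I(\theta,\eta)=E_\theta\{\ell(y,\theta)-\ell(y,\eta)\}$. The ranking function associated with $m$ is
$$D_n(\theta,\eta)=n\Phi(\theta,\eta)-2E_\theta\ell_n(\theta),\qquad \Phi(\theta,\eta)=2m\big(I(\theta,\eta),I(\eta,\theta)\big). \tag{3}$$
The three classical means give the functions $D_{2n}$, $D_{3n}$, and $D_{4n}$ of [6]. Put
$$R_n(\theta)=E_\theta D_n(\theta,\hat\theta_k),\qquad B_n(\theta)=R_n(\theta)-E_\theta\,\mathrm{AIC}. \tag{4}$$

The asymmetry of $I$ is governed by the skewness tensor [22],
$$T(\theta)[x^3]=E_\theta\{x\cdot\partial\ell(y,\theta)\}^3 .$$
For $\theta\in\Theta_k$, take a $G(\theta)$-orthonormal basis of $\mathbb R^k\times\{0\}$. Let $\kappa$ be the fourth cumulant tensor of the score, and define
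$$\tau_1=\sum_l\Big(\sum_iT_{iil}\Big)^2,\qquad \tau_2=\sum_{i,j,l}T_{ijl}^2,\qquad \tau_3=\sum_{i,j}\kappa_{iijj}.$$

*Proposition 1:* Let $\theta\in\Theta_k$ be interior to $\Theta$. There are numbers $\lambda_0(\theta)$ and $\lambda_1(\theta)$ such that, for every smooth mean,
$$B_n(\theta)=\frac1n\left\{\lambda_0+a\lambda_1+c\,\frac{3\tau_1+2\tau_2}{12(k+4)}\right\}+O(n^{-3/2}). \tag{5}$$
If the candidate is an exponential family with a $k$-dimensional sufficient statistic, then
$$\lambda_0=\frac{9\tau_1+8\tau_2-9\tau_3}{12},\qquad \lambda_1=\frac{3\tau_1+4\tau_2-3\tau_3}{12}. \tag{6}$$
For the nonsmooth means $\max$ and $\min$, one has $\sqrt n\,B_n(\theta)\to\pm E|T[Z^3]|/6$, respectively, where $Z$ is standard normal in the above basis.

*Proof:* See Appendix II.

The terms $\lambda_0$ and $\lambda_1$ belong to the classical theory [12], [14]. The term in $c$ is the contribution of the nonlinearity. If $\tau_2>0$, the three means have distinct coefficients in (5), so their common bound $O(1/n)$ cannot be improved. Among the $\alpha$-means, the order $n^{-1/2}$ then occurs only at $\alpha=\pm\infty$.

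## III. AIC Criterion and Underfitted Models

Let $\Omega$ be the set of interior points $\theta$ of $\Theta$ for which $I(\theta,\cdot)$ has a unique minimizer $\pi=\pi(\theta)$ on $\Theta_k$, interior to $\Theta$ and with nonsingular Hessian. By compactness and the implicit function theorem, $\Omega$ is open and $\pi$ is smooth. The set $\Omega$ contains every interior point at which the candidate is correct.

With derivatives taken in the first $k$ coordinates and evaluated at $\pi$, define
$$\begin{aligned}
J&=-E_\theta\,\partial^2\ell,\qquad Q=E_\theta\,\partial\ell\,\partial\ell^\top,\qquad \Sigma=J^{-1}QJ^{-1},\\
b&=J^{-1}\Big\{E_\theta(\partial^2\ell\,J^{-1}\partial\ell)+\tfrac12\sum_{i,j}\Sigma_{ij}E_\theta\,\partial_i\partial_j\partial\ell\Big\},
\end{aligned}\tag{7}$$
and
$$(\mathcal L_kf)(\theta)=b\cdot\partial f(\pi)+\tfrac12\operatorname{tr}\{\Sigma\,\partial^2f(\pi)\}. \tag{8}$$
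The operator $\mathcal L_K$ is the same construction for the full family, where $\pi(\theta)=\theta$. Finally, put
$$\Gamma_0(\theta)=\Phi(\theta,\pi)-2I(\theta,\pi),\qquad \Gamma_1(\theta)=\{\mathcal L_k\Phi(\theta,\cdot)\}(\theta)+\operatorname{tr}(J^{-1}Q)-2k. \tag{9}$$

From now on, $m$ is a smooth mean and $\mathcal C\subset\Omega$ is a fixed compact set.

*Proposition 2:* Uniformly on $\mathcal C$,
$$B_n(\theta)=n\Gamma_0(\theta)+\Gamma_1(\theta)+O(n^{-1}). \tag{10}$$
With $\delta=|\theta-\pi(\theta)|$, also
$$B_n(\theta)=\frac{a-1}{6}\,n\,T(\theta)[(\theta-\pi)^3]+O(n\delta^4+\delta+n^{-1}). \tag{11}$$

*Proof:* See Appendix III.

Thus the asymptotic unbiasedness found in [6] persists under underfitting of size $\delta=o(n^{-1/3})$. This range is sharp for symmetric means. Along sequences with $\delta\to0$ and $|T[(\theta-\pi)^3]|$ comparable to $\delta^3$, the bias tends to zero only if $n\delta^3\to0$.

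To correct AIC outside this range, choose a smooth function $\chi$ with compact support in $\Omega$, equal to one on a compact neighborhood $\mathcal C'$ of $\mathcal C$. Put $f_0=\chi\Gamma_0$ and $f_1=\chi\Gamma_1-\mathcal L_Kf_0$, both extended by zero.

*Proposition 3:* The criterion
$$\mathrm{AIC}_m=\mathrm{AIC}+nf_0(\tilde\theta)+f_1(\tilde\theta) \tag{12}$$
satisfies $E_\theta\,\mathrm{AIC}_m=R_n(\theta)+O(n^{-1})$ uniformly on $\mathcal C'$.

*Proof:* See Appendix III.

## IV. The Optimal Bias Correction

Define
$$u_n(\theta)=n\{R_n(\theta)-E_\theta\,\mathrm{AIC}_m\}\quad\text{on }\mathcal C',\qquad u_n=0\quad\text{elsewhere in }\mathbb R^K.$$
This function is determined by the model and is bounded uniformly in $n$. We estimate it by deconvolution.

Let $\omega_0$ be a real, even Schwartz function on $\mathbb R^K$ with integral one, whose Fourier transform $\hat\omega_0$ is supported in the unit ball. Fix $\epsilon>0$ with $\epsilon\sup_\Theta\|G^{-1}\|<1/2$. Set $s=k+5$, $\Lambda=\sqrt{\epsilon\ln n}$, and
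$$H(x;\eta)=\frac1{(2\pi)^K}\sum_{j=1}^s(-1)^{j+1}\binom sj\int\hat\omega_0(j\xi/\Lambda)\,e^{\xi^\top G(\eta)^{-1}\xi/2+i\xi\cdot x}\,d\xi. \tag{13}$$
The refined criterion is
$$\mathrm{AIC}_m^{*}=\mathrm{AIC}_m+\frac1n\int H(x;\tilde\theta)\,u_n(\tilde\theta+x/\sqrt n)\,dx. \tag{14}$$

To assess it, fix $\gamma>2$ and define the minimax bias
$$\mathcal B_n=\inf_Y\ \sup_{\theta\in\mathcal C}|E_\theta Y-R_n(\theta)|.$$
The infimum is over all statistics $Y$ with $\sup_{\mathcal C}E_\theta Y^2\le n^\gamma$. The criteria (1), (12), and (14) have second moments $O(n^2)$, so they qualify for large $n$.

Suppose that $k<K$ and $\theta_0\in\Theta_k$. In the metric $G(\theta_0)$, let $v$ be a unit vector orthogonal to $\mathbb R^k\times\{0\}$, and let $\omega$ be uniform on the unit sphere of that subspace. Extend $T$ multilinearly to complex vectors and put
$$q(\theta_0,v)=E\big\{T(\theta_0)[(v+i\omega)^3]^2\big\}. \tag{15}$$
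This number is real, because $\omega$ and $-\omega$ have the same distribution.

*Proposition 4:*

a) For every smooth mean,
$$\sup_{\theta\in\mathcal C}|E_\theta\,\mathrm{AIC}_m^*-R_n(\theta)|=O\big(n^{-1}(\ln n)^{-(k+4)/2}\big). \tag{16}$$

b) Suppose that $k<K$, that $c\ne0$, and that $q(\theta_0,v)\neq0$ for some $v$ and some $\theta_0\in\Theta_k$ interior to $\mathcal C$. Then there are constants $C_1,C_2>0$ such that, for all large $n$,
$$\frac{C_1}{n(\ln n)^{(k+4)/2}}\le\mathcal B_n\le\frac{C_2}{n(\ln n)^{(k+4)/2}}. \tag{17}$$

c) If $m$ is linear, then $\mathcal B_n=O(n^{-r})$ for every $r$.

*Proof:* See Appendix IV for a) and c), and Appendix V for b).

Every $\alpha$-mean with finite $\alpha$, other than the arithmetic mean, has $c\ne0$. Means that are equivalent to dominant order can therefore differ greatly in how accurately their ranking functions can be estimated.

The exponent has a simple interpretation. The loss has a singularity of order four where the fitted and true densities agree. Averaging over the $k$ fitted coordinates raises this order to $k+4$. On the scale $n^{-1/2}$, the expectation of a statistic of polynomial size can reproduce frequencies only up to order $\sqrt{\ln n}$.

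## V. Example of Linear Regression

Consider observations $(x_i,y_i)$ with $y_i=x_i^\top\beta+\sigma\varepsilon_i$, where $\varepsilon_i$ is standard normal and independent of $x_i$. The regressors are bounded, their distribution is known, and $Exx^\top$ is nonsingular. Let $\theta=(\sigma^2,\beta)$ range over a compact convex set with nonempty interior on which $\sigma^2>0$. Conditions (A1) and (A2) hold. The candidate retains $\sigma^2$ and the first $k-1$ coefficients.

The score in a direction $z$ has the form $(x^\top u)\varepsilon+w(\varepsilon^2-1)/\sqrt2$. Its second and third moments are
$$G[z^2]=E(x^\top u)^2+w^2,\qquad T[z^3]=\sqrt2\,w\{3G[z^2]-w^2\}.$$
For $z=v+i\omega$, we have $G[z^2]=0$ and $w=i\omega_1$, where $\omega_1$ is the variance coordinate of $\omega$. Hence
$$q=-2E\omega_1^6=-\frac{30}{k(k+2)(k+4)}\ne0.$$
So (17) holds for the geometric and harmonic means and every proper candidate, whenever $\mathcal C$ contains a neighborhood of a correct parameter.

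The lower bound concerns uniformity across correct and underfitted cases. For correct candidates in the fixed-design setting of [6], the pivotal argument of [7] and [8] gives an exact correction for each mean. Let the design matrix be $n\times p$ of full rank, and use unrestricted maximum likelihood. Define $D_n$ from the divergences between the distributions of the whole sample. For independent $U\sim\chi^2_p$ and $W\sim\chi^2_{n-p}$, put
$$A_1=n\ln\frac Wn+\frac{n(n+U)}W-n,\qquad A_2=U+W-n-n\ln\frac Wn .$$

*Proposition 5:* Let $n>p+2$ and $0\le m\le\max$. If the fixed-design candidate is correct or overfitted, then
$$-2\ell_n(\hat\theta)+n\ln\frac n2-n\psi\Big(\frac{n-p}2\Big)+E\,m(A_1,A_2) \tag{18}$$
is exactly unbiased for $E_\theta D_n(\theta,\hat\theta)$. Here $\psi$ is the digamma function.

*Proof:* See Appendix VI.

The last term is a double integral depending only on $n$, $p$, and $m$. For the arithmetic mean it equals $n(p+1)/(n-p-2)$, and (18) is the criterion $\mathrm{AIC}_c^*$ of [6]. The geometric and harmonic means give the small-sample corrections asked for there.

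## VI. Conclusion

Under (A1) and (A2), AIC has bias $O(1/n)$ at a correct candidate for every smooth mean of the two divergences. A plug-in correction retains this order uniformly on compact subsets of $\Omega$, including underfitted cases. Deconvolution gains a further factor $(\ln n)^{(k+4)/2}$. Under the conditions of Proposition 4b), no larger gain is possible.

These results concern bias, and they do not rank the criteria by their probability of selecting a given model. The exact minimax order for nonlinear means with $cq$ identically zero is not determined here.

## Appendix I

This appendix contains two lemmas. The letter $C$ denotes constants independent of $n$, and bounds are uniform on compact subsets of $\Omega$. We use the following terminology.

- $O_*(a_n)$ denotes a random variable whose $L^r$ norm is $O(a_n)$ for every finite $r$.
- $C^{j,1}$ denotes functions whose derivatives of order $j$ are Lipschitz.
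- A sequence of functions is *regular* if, for every $r$, it equals $\sum_{j=-1}^{r-1}n^{-j}A_j(\theta)+O(n^{-r})$ with smooth $A_j$.

Put $\theta_t=\theta+t(\theta'-\theta)$. If $f$ is bounded or is a polynomial in $\ell$ and its derivatives, then (A1) and Fubini's theorem give
$$E_{\theta'}f-E_\theta f=\int_0^1E_{\theta_t}\{f\,(\theta'-\theta)\cdot\partial\ell(y,\theta_t)\}\,dt .$$
Iterating this identity, or its version for $n$ observations, justifies the differentiations of expectations below. In particular, $I$, $G$, $T$, and the quantities (7) are smooth.

The matrix $Q$ is positive definite. Indeed, a score combination vanishing almost surely under $\theta$ also vanishes under $\pi$, which is excluded by (A2). Thus $\Sigma^{1/2}$ is smooth and nonsingular.

*Lemma 1:* Let $d=\hat\theta_k-\pi$ and $X=\sqrt n\,d$.

a) We have $X=O_*(1)$ and
$$Ed=\frac bn+O(n^{-2}),\qquad Edd^\top=\frac\Sigma n+O(n^{-2}),\qquad Ed^{\otimes3}=O(n^{-2}),$$
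$$2E\{\ell_n(\hat\theta_k)-\ell_n(\pi)\}=\operatorname{tr}(J^{-1}Q)+O(n^{-1}).$$

b) The sequence $E_\theta\ell_n(\hat\theta_k)$ is regular. So is $nE_\theta F(\theta,\hat\theta_k)$ for every smooth $F$.

c) Suppose that $h\in C^3$ has derivatives of orders one to three bounded by $A(1+|x|)^r$. Then, for standard normal $Z$,
$$|Eh(X)-Eh(\Sigma^{1/2}Z)|\le C_rAn^{-1/2}.$$

*Proof:* Let $e_n(\eta)=\ell_n(\eta)/n-E_\theta\ell(y,\eta)$. For $r>k$, Sobolev's inequality gives
$$\sup_{\Theta_k}|\partial e_n|^r\le C\int_{\Theta_k}(|\partial e_n|^r+|\partial^2e_n|^r).$$
The Marcinkiewicz–Zygmund inequality then yields $\sup|\partial e_n|=O_*(n^{-1/2})$. By the definitions of $\Omega$ and $\hat\theta_k$,
$$C^{-1}|d|^2\le I(\theta,\hat\theta_k)-I(\theta,\pi)\le e_n(\hat\theta_k)-e_n(\pi)\le|d|\sup|\partial e_n|.$$
Hence $X=O_*(1)$. In particular, the score equation holds outside an event of probability $O(n^{-r})$ for every $r$, and that event can be absorbed into all remainders.

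Put $V_j=\partial^je_n(\pi)$ and $\mu_j=E_\theta\partial^j\ell(y,\pi)$. For any $M\ge3$, expanding the score equation gives
$$d=J^{-1}\Big\{V_1+V_2d+\sum_{j=2}^{M-1}\frac{(\mu_{j+1}+V_{j+1})[d^j]}{j!}\Big\}+O_*(n^{-M/2}). \tag{19}$$
Each term on the right containing $d$ has degree at least two in $(V,d)$. Repeated substitution therefore expresses $d$, up to $O_*(n^{-M/2})$, as a polynomial in the $V_j$ with smooth coefficients. Its terms of degrees one and two are
$$J^{-1}V_1+J^{-1}\{V_2J^{-1}V_1+\tfrac12\mu_3[(J^{-1}V_1)^2]\}.$$
Taylor's formula gives corresponding polynomials for $F(\theta,\hat\theta_k)$ and for $2\{\ell_n(\hat\theta_k)-\ell_n(\pi)\}/n$. The latter begins with $V_1^\top J^{-1}V_1$.

A product of $j$ centered averages has an expectation that is a polynomial in $1/n$, with smooth coefficients and no power below $j/2$. This proves a) and b).

Finally, $X=\sqrt nJ^{-1}V_1+O_*(n^{-1/2})$. Following Lindeberg, replace the $n$ summands of the leading term successively by Gaussian vectors with the same covariance. The Taylor terms through order two cancel, and each replacement costs $O(An^{-3/2})$. This proves c). ∎

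Taylor's formula and part a) give
$$\begin{aligned}
E_\theta f(\hat\theta_k)&=f(\pi)+n^{-1}\mathcal L_kf+O(n^{-2}),&&f\in C^{3,1},\\
E_\theta f(\hat\theta_k)&=f(\pi)+O(n^{-1}),&&f\in C^{1,1}.
\end{aligned}\tag{20}$$

Next put
$$S=I(\theta,\eta)+I(\eta,\theta),\qquad N=I(\theta,\eta)-I(\eta,\theta),\qquad h_\theta(x)=\frac{T(\theta)[x^3]^2}{G(\theta)[x^2]},$$
with $h_\theta(0)=0$. The function $h_\theta$ is homogeneous of degree four and belongs to $C^{3,1}$.

*Lemma 2:* Let $e=\theta-\eta$ and $\rho=|e|$. On $\Theta\times\Theta$, both directed divergences are comparable to $\rho^2$, and $N=T[e^3]/6+O(\rho^4)$. Moreover, $\Phi\in C^{3,1}$ and
$$\Phi=S+aN+\Psi,\qquad \Psi=\frac c{36}h_\theta(e)+O(\rho^5),\qquad |\partial^j\Psi|\le C_j\rho^{4-j}\quad(\rho>0), \tag{21}$$
where the derivatives may be taken in both arguments.

*Proof:* Both divergences equal $G[e^2]/2+O(\rho^3)$. Their comparability with $\rho^2$ follows from (A2) and compactness.

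With $z=\ell(y,\eta)-\ell(y,\theta)$,
$$N=E_\theta\{2\exp z-2-z-z\exp z\}=-\tfrac16E_\theta z^3+O(E_\theta z^4+E_\eta z^4).$$
Since $z=-e\cdot\partial\ell(y,\theta)+O_*(\rho^2)$, the formula for $N$ follows.

Write $g(u)=1+au+u^2g_2(u)$, with $g_2$ smooth and $g_2(0)=c$. Homogeneity gives $\Phi=Sg(N/S)$, so
$$\Psi=(N^2/S)\,g_2(N/S).$$
The ratio $N/S$ stays in a compact subset of $(-1,1)$. Also $|\partial^jN|\le C_j\rho^{3-j}$ and $|\partial^j(1/S)|\le C_j\rho^{-2-j}$. The product and chain rules now give (21).

Derivatives of $\Psi$ through order three tend to zero on the diagonal, and those of order four are bounded off it. Hence $\Phi\in C^{3,1}$. ∎

## Appendix II

By (3) and (4),
$$B_n(\theta)=nE_\theta\Phi(\theta,\hat\theta_k)+2E_\theta\{\ell_n(\hat\theta_k)-\ell_n(\theta)\}-2k. \tag{22}$$
For $\theta\in\Theta_k$, we have $\pi=\theta$ and $J=Q$. By Lemma 1, the quantities $nES$, $nEN$, and the middle term of (22) have expansions in $1/n$. Their constant terms are $k$, $0$, and $k$. They therefore contribute $(\lambda_0+a\lambda_1)/n+O(n^{-2})$ to $B_n$.

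By (21) and Lemma 1c),
$$nE\Psi=\frac c{36n}E\frac{T[Z^3]^2}{|Z|^2}+O(n^{-3/2}).$$
Counting Gaussian pairings gives $ET[Z^3]^2=9\tau_1+6\tau_2$. The length and direction of $Z$ are independent, and $E|Z|^4/E|Z|^6=1/(k+4)$. This proves (5).

For an exponential family, let $x$ be the average standardized score. Let $F$ be the Legendre transform of the cumulant generating function of one standardized score. Its first Taylor terms are
$$F_2=\frac{|x|^2}2,\qquad F_3=-\frac{T[x^3]}6,\qquad F_4=\frac{3|T[x,x,\cdot]|^2-\kappa[x^4]}{24}.$$
Outside a negligible event,
$$I(\hat\theta_k,\theta)=\{\ell_n(\hat\theta_k)-\ell_n(\theta)\}/n=F(x),\qquad S=x\cdot\partial F(x).$$
Through order four, it follows that $S+2F=4F_2+5F_3+6F_4$ and $N=F_3+2F_4$. Substituting
$$EF_2=\frac k{2n},\qquad EF_3=-\frac{\tau_2}{6n^2},\qquad EF_4=\frac{\tau_1+2\tau_2-\tau_3}{8n^2}+O(n^{-3})$$
gives (6).

For $\max$ and $\min$, we have $\Phi=S\pm|N|$, so $B_n=\pm nE|N|+O(1/n)$. The stated limits follow from Lemma 2, the asymptotic normality of $X$, and its bounded moments. ∎

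## Appendix III

Apply (20) to $\Phi(\theta,\cdot)$ in (22). Then use Lemma 1a) and the identity $E_\theta\{\ell_n(\pi)-\ell_n(\theta)\}=-nI(\theta,\pi)$. The result is (10).

By Lemma 2, $\Gamma_0$ is locally $C^{3,1}$ and $\Gamma_1$ is locally $C^{1,1}$. On $\Theta_k\cap\Omega$, we have $\Gamma_1=k+k-2k=0$. Hence $\Gamma_1=O(\delta)$ on $\mathcal C$. Since $2I=S+N$,
$$\Gamma_0=(a-1)N(\theta,\pi)+\Psi(\theta,\pi),$$
and (11) follows from Lemma 2.

Finally, (20) for the full family gives
$$E_\theta\{nf_0(\tilde\theta)+f_1(\tilde\theta)\}=nf_0+\mathcal L_Kf_0+f_1+O(n^{-1})=\chi(n\Gamma_0+\Gamma_1)+O(n^{-1}).$$
Comparison with (10), applied on $\mathcal C'$, proves Proposition 3. ∎

## Appendix IV

With $s=k+5$, define the finite difference
$$\Delta_wf(\theta)=\sum_{j=0}^s(-1)^j\binom sj f(\theta+jw/\sqrt n).$$

*Lemma 3:* For large $n$, all $\theta\in\mathcal C$, and all $w\in\mathbb R^K$,
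$$|\Delta_wu_n(\theta)|\le C(|w|^{k+4}+n^{-1/2}). \tag{23}$$

*Proof:* Since $u_n$ is bounded, we may assume $|w|\le1$. The segment involved then lies in $\mathcal C'$.

If $f$ has bounded $C^{j-1,1}$ norm and $j\le s$, then $\Delta_wf=O(|w|^jn^{-j/2})$. Since $s\ge6$, every regular sequence has differences $O(n^{-2})$. By (22) and Lemma 1b), it suffices to bound the differences of
$$nE_\theta\Phi(\theta,\hat\theta_k)\qquad\text{and}\qquad E_\theta\{nf_0(\tilde\theta)+f_1(\tilde\theta)\}$$
by $C(n^{-1}|w|^{k+4}+n^{-3/2})$.

*The first expectation.* Multiply $\Phi(\theta,\eta)$ by a smooth cutoff in $\eta\in\mathbb R^k$, supported in the relative interior of $\Theta_k$ and equal to one near $\pi(\mathcal C')$. Call the product $\bar\Phi$. The expectation changes by $O(n^{-r})$ for every $r$.

Let $P$ be the cubic Taylor polynomial of $\bar\Phi(\theta,\pi+\cdot)$ at zero. The function
$$x\mapsto n^2\{\bar\Phi(\theta,\pi+x/\sqrt n)-P(x/\sqrt n)\}$$
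has derivatives of order $j\le3$ bounded by $C|x|^{4-j}$. Apply Lemma 1c) to this function, and parts a) and b) to $P$. With
$$F_z(\theta)=\bar\Phi\big(\theta,\ \pi(\theta)+\Sigma(\theta)^{1/2}z/\sqrt n\big),$$
we obtain
$$nE_\theta\Phi(\theta,\hat\theta_k)=nEF_Z(\theta)+b\cdot\partial_\eta\Phi(\theta,\pi)+\frac1n\sum_{j=1}^3A_j(\theta)\cdot\partial_\eta^j\Phi(\theta,\pi)+O(n^{-3/2}), \tag{24}$$
where the tensors $A_j$ are smooth. The second term on the right is $C^{2,1}$ in $\theta$, and the third is $1/n$ times a Lipschitz function. Both have differences $O(n^{-3/2})$.

For $\eta\in\Theta_k$, the inequality $I(\theta,\pi)\le I(\theta,\eta)$ and Lemma 2 give $|\theta-\pi|\le C|\theta-\eta|$. Thus $|\eta-\pi|\le C|\theta-\eta|$. On the support of the cutoff, the two arguments defining $F_z$ are therefore at least $|z|/(C\sqrt n)$ apart.

For $0<|z|\le\sqrt n$, it follows from (21) that $F_z$ has bounded $C^{3,1}$ norm and that $|\partial^sF_z|\le C(|z|/\sqrt n)^{4-s}$. Consequently,
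$$|\Delta_wF_z|\le Cn^{-2}|w|^4\min\{1,(|w|/|z|)^{k+1}\}.$$
The integral of the minimum over $z\in\mathbb R^k$ is $C|w|^k$, and the event $|Z|>\sqrt n$ is negligible. The first term of (24) thus has differences $O(n^{-1}|w|^{k+4}+n^{-2})$.

*The second expectation.* Fix the base point $\theta$. Let $P_0$ and $P_1$ be the Taylor polynomials of $f_0$ and $f_1$ at $\theta$, of degrees three and one. The expectation of $nP_0(\tilde\theta)+P_1(\tilde\theta)$ is a combination of finitely many regular sequences with bounded coefficients. Its differences are $O(n^{-2})$.

The remainder $Y=n(f_0-P_0)(\tilde\theta)+(f_1-P_1)(\tilde\theta)$ satisfies
$$|Y|\le C(n|\tilde\theta-\theta|^4+|\tilde\theta-\theta|^2).$$
Its $L^2$ norm is $O(1/n)$ under each $\theta_t=\theta+tw/\sqrt n$ with $0\le t\le s$.

Under $\theta_t$, the $j$th derivative of $\ell_n(\theta_t)$ in $t$ is $O_*(|w|^j)$. For $j=1$ this holds because the score is centered, and for $j\ge2$ it follows directly from (A1). Hence the $s$th derivative of the joint density, divided by that density, is $O_*(|w|^s)$. The Cauchy–Schwarz inequality gives
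$$\Big|\frac{d^s}{dt^s}E_{\theta_t}Y\Big|\le C|w|^s/n,$$
and the same bound holds for the finite difference. ∎

*Proof of Proposition 4a):* The Fourier integrand in (13) is supported in $|\xi|\le\Lambda$. Integration by parts in $\xi$ bounds the $L^1(dx)$ norms of $H$, of its first three derivatives in $x$, and of its first derivative in $\eta$ by
$$C\Lambda^C\exp\big(\tfrac12\Lambda^2\sup_\Theta\|G^{-1}\|\big)=O(n^{1/4}).$$
In particular, the term added in (14) is $O(n^{-3/4})$.

Fix $\theta\in\mathcal C$ and put
$$h(x;\eta)=\int H(z-x;\eta)\,u_n(\theta+z/\sqrt n)\,dz .$$
The integral in (14) equals $h(\sqrt n(\tilde\theta-\theta);\tilde\theta)$. Replacing its second argument by $\theta$ changes its expectation by $O(n^{-1/4})$. By Lemma 1c) for the full family, replacing the first argument by $G(\theta)^{-1/2}Z$ costs another $O(n^{-1/4})$.

Averaging over $Z$ cancels the factor $\exp(\xi^\top G^{-1}\xi/2)$ in (13). Therefore
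$$\begin{aligned}
Eh(G^{-1/2}Z;\theta)&=\sum_{j=1}^s(-1)^{j+1}\binom sj\int\omega_0(z)\,u_n\Big(\theta+\frac{jz}{\Lambda\sqrt n}\Big)dz\\
&=u_n(\theta)-\int\omega_0(z)\,\Delta_{z/\Lambda}u_n(\theta)\,dz .
\end{aligned}$$
By (23), the last integral is $O(\Lambda^{-k-4}+n^{-1/2})$. Division by $n$ gives (16). ∎

*Proof of Proposition 4c):* For a linear mean, $\Psi=0$, so $B_n$ is regular. Suppose that $R_n-E_\theta Y$ is regular with coefficients $A_i$, and that $A_i$ vanishes on $\mathcal C$ for $i<j$. Add $n^{-j}(\chi A_j)(\tilde\theta)$ to $Y$. By Lemma 1b), the new difference is regular, and its coefficients vanish on $\mathcal C$ for $i\le j$. Starting from AIC, finitely many steps give any prescribed order. The second moment remains $O(n^2)$. ∎

## Appendix V

It remains to prove the lower bound in (17). Put
$$L=\ln n,\qquad \theta_t=\theta_0+tv/\sqrt n\quad(|t|\le L),\qquad r=\gamma/2+3.$$
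These parameters lie in $\mathcal C$ for large $n$. In this appendix, $\Lambda=\sqrt{8r\ln n}$. Choose a nonzero smooth function $\zeta\ge0$ supported in $[1,2]$, and set
$$\nu(t)=e^{-t^2/2}\int\zeta(\xi/\Lambda)e^{i\xi t}\,d\xi .$$
Then $\int|\nu|\le C$ and $|\nu(t)|\le C\Lambda e^{-t^2/2}$. We integrate both the target and the expectation of an arbitrary criterion against $\nu$.

*Step 1: Local form of the target.* The sequence $R_n-nE_\theta\Psi(\theta,\hat\theta_k)$ is regular. At $\theta_t$, it therefore equals a polynomial in $t$ of degree at most four, with coefficients $O(n)$, plus $O(n^{-3/2}L^5)$.

Differentiating the equation $E_\theta\partial\ell(y,\pi(\theta))=0$ at $\theta_0$ shows that the derivative of $\pi$ there is the $G$-orthogonal projection onto $\mathbb R^k\times\{0\}$. Hence
$$\sqrt n(\theta_t-\hat\theta_k)=tv-X+O(L^2/\sqrt n).$$
The quantities $G$, $T$, and $\Sigma$ at $\theta_t$ differ from their values at $\theta_0$ by $O(L/\sqrt n)$. Use $G(\theta_0)$-orthonormal coordinates, and let $Z$ be standard normal on $\mathbb R^k\times\{0\}$. By (21) and Lemma 1c),
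$$nE_{\theta_t}\Psi(\theta_t,\hat\theta_k)=\frac c{36n}E\frac{T[(tv-Z)^3]^2}{t^2+|Z|^2}+O(n^{-3/2}L^5).$$

The average of $T[(tv-z\omega)^3]^2$ over $\omega$ is a homogeneous cubic polynomial in $(t^2,z^2)$. Its remainder on division by $t^2+z^2$ is a constant times $z^6$. Setting $t=1$ and $z=-i$ identifies this constant as $-q$. We conclude that
$$R_n(\theta_t)=P_n(t)-\frac{cq}{36n}\varphi(t)+O(n^{-3/2}L^5),\qquad \varphi(t)=E\frac{|Z|^6}{t^2+|Z|^2}, \tag{25}$$
where $P_n$ has degree at most four and coefficients $O(n)$.

*Step 2: The integral of the target.* The Fourier transform of $\varphi$ is
$$\hat\varphi(\xi)=\pi E\{|Z|^5e^{-|Z||\xi|}\}\ge C^{-1}(1+|\xi|)^{-k-5},$$
where $\pi$ now denotes the usual constant. The inequality follows by restricting the expectation to $|Z|\le(1+|\xi|)^{-1}$.

Multiplying $\varphi$ by $e^{-t^2/2}$ convolves this positive transform with a standard normal density. The lower bound is preserved up to a constant. Integration against $\zeta(\xi/\Lambda)$ gives
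$$\int_{\mathbb R}\nu\varphi\ge C^{-1}\Lambda^{-k-4}.$$
On the other hand, $\int_{\mathbb R}\nu P_n=O(n\Lambda^5e^{-\Lambda^2/2})=O(n^{-2})$. The parts of both integrals over $|t|>L$ are smaller than every power of $1/n$. Since $cq\ne0$, (25) yields, for large $n$,
$$\Big|\int_{-L}^L\nu(t)R_n(\theta_t)\,dt\Big|\ge C^{-1}n^{-1}\Lambda^{-k-4}. \tag{26}$$

*Step 3: Expansion of the likelihood ratio.* Let $W=n^{-1/2}v\cdot\partial\ell_n(\theta_0)$, and fix an integer $M>2r+2$. Let $\mathcal G$ be the event on which
$$|W|\le\tfrac32L,\qquad |n^{-1}\partial^2\ell_n(\theta_0)[v^2]+1|\le n^{-1/4},\qquad \sup_\Theta|\partial^j\ell_n|\le n^{5/4}\quad(3\le j\le M+1).$$

Uniformly for $|t|\le L$, the probability $P_{\theta_t}(\mathcal G^c)$ is smaller than every power of $1/n$. For the last two conditions, this follows from (A1) and Markov's inequality, since the Hessian average is $-1+O(L/\sqrt n)+O_*(n^{-1/2})$. For the first, note that $E_{\theta_t}W=t+O(L^2/\sqrt n)$. Truncating the individual scores at $n^{1/4}$ has a negligible effect by (A1). Bernstein's inequality then bounds the probability of a deviation of size $L/3$ by $2e^{-L^2/C}$.

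On $\mathcal G$, Taylor's formula gives
$$\ell_n(\theta_t)-\ell_n(\theta_0)=tW-t^2/2+\varepsilon_n(t)+O(n^{-r}),$$
where $\varepsilon_n$ is a polynomial of degree at most $M$ with coefficients $O(n^{-1/4})$. For large $n$, we have $|\varepsilon_n(t)|\le n^{-1/5}$ on $[-L,L]$. Truncating the series of $\exp\varepsilon_n$ at order $\lceil5r\rceil$ gives the likelihood ratio in the form
$$\mathrm{LR}(t)=e^{tW-t^2/2}\{P(t)+O(n^{-r})\}. \tag{27}$$
The random polynomial $P$ has degree and coefficients bounded by nonrandom constants. It equals $1+o(1)$ uniformly on $[-L,L]$.

*Step 4: The integral of a criterion.* Work on $\mathcal G$, and let $\Lambda\le\xi\le2\Lambda$. The Gaussian integral
$$\int_{\mathbb R}e^{(W+i\xi)t-t^2}P(t)\,dt$$
equals $e^{(W+i\xi)^2/4}$ times a polynomial in $W+i\xi$ with bounded degree and coefficients. Its modulus is at most $CL^Cn^{-2r}e^{W^2/4}$.

For $|t|>L$, we have $|t-W/2|\ge|t|/4$, so this range contributes $O(n^{-r}e^{W^2/4})$. The remainder in (27) contributes the same order. Also, (27) gives
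$$\int_{-L}^Le^{-t^2/2}\mathrm{LR}(t)\,dt\ge C^{-1}e^{W^2/4}.$$
It follows that
$$\Big|\int_{-L}^Le^{i\xi t-t^2/2}\mathrm{LR}(t)\,dt\Big|\le Cn^{-r}\int_{-L}^Le^{-t^2/2}\mathrm{LR}(t)\,dt .$$

Let $Y$ satisfy $\sup_{\mathcal C}E_\theta Y^2\le n^\gamma$. Multiply the last inequality by $|Y|1_{\mathcal G}$ and take expectations under $\theta_0$. This gives
$$\Big|\int_{-L}^Le^{i\xi t-t^2/2}E_{\theta_t}(Y1_{\mathcal G})\,dt\Big|\le Cn^{\gamma/2-r}=Cn^{-3}.$$
By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(n^{-3})$ as well. Integration against $\zeta(\xi/\Lambda)$ yields
$$\Big|\int_{-L}^L\nu(t)E_{\theta_t}Y\,dt\Big|\le C\Lambda n^{-3}, \tag{28}$$
with $C$ independent of $Y$.

Combining (26), (28), and $\int|\nu|\le C$, we obtain
$$\sup_{|t|\le L}|E_{\theta_t}Y-R_n(\theta_t)|\ge C^{-1}n^{-1}\Lambda^{-k-4}.$$
This is the lower bound in (17). The upper bound is (16). ∎

## Appendix VI

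Let $\mathbf X$ be the design matrix. The variables $U=|\mathbf X(\hat\beta-\beta)|^2/\sigma^2$ and $W=n\hat\sigma^2/\sigma^2$ are independent, with the stated distributions. Twice the two directed divergences equal $A_1$ and $A_2$. Both are integrable when $n>p+2$, and hence so is $m(A_1,A_2)$. Finally,
$$2E_\theta\{\ell_n(\hat\theta)-\ell_n(\theta)\}=-nE\ln\frac Wn=n\ln\frac n2-n\psi\Big(\frac{n-p}2\Big).$$
The expectation of (18) is therefore $E\,m(A_1,A_2)-2E_\theta\ell_n(\theta)=E_\theta D_n(\theta,\hat\theta)$. ∎
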